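\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\SET{\mathsf}
\newcommand\PR{\mathbb P}
\newcommand\EXP{\mathbb E}
\newcommand\IND{\mathbf 1}
\newcommand\WAIT{\textnormal{\textsc{wait}}}
\newcommand\Jper{J^{\mathrm{per}}}
\newcommand\Jnw{J^{\mathrm{nw}}}
\newcommand\Jstat{J^{\mathrm{stat}}}

\title{Trading time for memory: optimal periodic agent-state\\ policies for self-paced POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially observable Markov decision process (POMDP), periodic policies can outperform stationary ones when the agent has only a small agent state. How much of the missing memory can periodicity replace? We give an exact answer for self-paced POMDPs, in which the agent may wait at no cost between moves. Suppose a task involves $H$ observations from an alphabet of size $q$. A periodic policy whose agent state is the running sum of the observations then matches the best history-dependent policy. It uses $(q-1)H+1$ agent states, which is the least possible number, whereas $q^H$ states are needed if either the clock or waiting is removed. We compute the worst-case optimality gap exactly for every number $K$ of agent states. For binary observations and a discount $\beta$ per move it equals $(\beta/(2-\beta))^K$, while the gap of stationary controllers decays at best polynomially. We also give a model-independent behavior policy under which periodic agent-state based Q-learning (PASQL) learns a globally optimal policy from the move count and the last observation alone. No behavior policy with full support gives this guarantee. The price is an exponentially long period, which we show is necessary.
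\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) agents for partially observed problems act on an \emph{agent state}, a summary of the history that is updated recursively. Guarantees for such agents usually require the summary to be close to a sufficient statistic \cite{Sub22,KY23}. In the worst case this takes one agent state for each sequence of observations, which is exponential in the horizon.

\textbf{Periodic policies.}
Sinha, Geist, and Mahajan \cite{SGM24} proposed to keep the agent state fixed and let the decision rule vary periodically with time. They showed that this can strictly improve performance, and introduced PASQL to learn such policies. Their bound on the optimality gap is governed by the quality of the agent state and does not vanish as the period grows. They also found that the learned policy depends strongly on the behavior policy, and left open how to choose a good one.

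\textbf{Can a clock replace memory?}
One example in \cite{SGM24} suggests that periodicity can do much more than their bound indicates. In the T-maze of \cite{Bak01}, a cue shown at the start must be recalled at the end of a long corridor. A memoryless policy of period three solves this task by standing still for a cue-dependent time, so that the cue can later be read from the clock. The example stores one bit. We ask how much can be stored in this way, in which POMDPs, and whether Q-learning can discover such policies.

We keep the one feature of the T-maze that makes this possible: the agent may wait, and waiting is free. We call such a POMDP \emph{self-paced}. Any environment that advances only when the agent acts can be viewed in this way. The dynamics and the observation channel are otherwise arbitrary.

\textbf{The main idea.}
Let the clock traverse the tree of observation histories in depth-first order. The agent waits until the clock reaches its own history, and then makes the move that is optimal for that history. To do so it need not know its history. It only needs to know whether its turn has come, and for this it is enough to tell apart the few histories on the stack of the traversal. If the children of each node are visited in decreasing order, then the position of a history on the stack is the \emph{sum of its observations}. Thus \textbf{\textit{a counter and a clock are enough for optimal control.}}

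A randomized version of this schedule is worst-case optimal for every memory size. For example, consider tasks with a single reward after ten binary observations. The table shows the fraction of the optimal value, in units of $1/1024$, that $K$ agent states can secure in every such task. No entry can be improved.
\[
\begin{tabular}{@{}lccccccccccc@{}}
\toprule
$K$ & 1&2&3&4&5&6&7&8&9&10&11\\
\midrule
clock, no waiting & 1&2&3&4&5&6&7&8&9&10&11\\
clock and waiting & 1&11&56&176&386&638&848&968&1013&1023&1024\\
\bottomrule
\end{tabular}
\]

We prove the following.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Periodic policies are globally optimal in every finite-horizon self-paced POMDP, for fixed agent states with $O(qH)$ values. Random agent states with $O(q^2H^2)$ values are nearly optimal. So is frame stacking with a window of length $O(\log H)$, if the observations are noisy (Theorem~\ref{thm:opt}).
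\item We find the exact worst-case optimality gap of $K$ agent states, with and without waiting (Theorem~\ref{thm:gap}). The exponential saving occurs in one fixed POMDP with 13 states (Theorem~\ref{thm:fixed}), and also for long-run average rewards (Theorem~\ref{thm:avg}).
\item PASQL learns a globally optimal policy under an explicit behavior policy (Theorem~\ref{thm:pasql}). This requires giving up the full-support assumption of \cite{SGM24} (Proposition~\ref{prop:support}).
\item The memory and time needed to execute a given policy graph are described by a pebble game on that graph (Theorem~\ref{thm:pebble}).
\end{enumerate}

\section{Periodic agent-state policies for self-paced POMDPs}

\subsection{Model for self-paced POMDPs}

Consider a POMDP with a finite state space $\SET S$, initial law $\xi$, a finite set $\SET A$ of \emph{moves}, and observations $\SET Y=\{0,\dots,q-1\}$, where $q\ge2$. Move $a$ in state $s$ earns $r(s,a)\in[0,1]$, and the next state and observation are drawn from $P(s',y\mid s,a)$. At each time $t=0,1,\dots$ the agent either makes a move or plays \WAIT. Waiting leaves the state unchanged, earns nothing, and returns a blank observation~$\bot$.

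Moves are numbered from $0$, so move $n$ follows $n$ non-blank observations $Y_1,\dots,Y_n$. Let $R^{(n)}$ be its reward, with $R^{(n)}=0$ if move $n$ is never made. Given weights $c_n\ge0$ with $\sum_nc_n=1$, the performance of an agent is
\[
   J=\sum_{n\ge0}c_n\,\EXP[R^{(n)}].
\]
The task has \emph{horizon $H$} if $c_n=0$ for $n>H$. It has a \emph{terminal reward} if $c_H=1$, and it is \emph{discounted} if $c_n=(1-\beta)\beta^n$ for some $\beta\in(0,1)$. The weights are attached to moves and not to time steps, so waiting is free.

Let $J^\star$ be the optimal performance over all history-dependent policies. Such policies gain nothing from waiting or randomizing. Hence $J^\star$ is the supremum over \emph{plans}, that is, maps $d$ from strings of observations to moves. We write $\EXP^d$ for the expectation under plan~$d$.

\textbf{Controllers with $K$ agent states.}
A controller has an agent state $z_t$ in a set $\SET Z$ of size $K$. It starts from a given $z_0$ and follows
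\[
   a_t=\pi_t(z_t)\in\SET A\cup\{\WAIT\},\qquad z_{t+1}=\phi_t(z_t,y_{t+1},a_t),
\]
where $y_{t+1}\in\SET Y\cup\{\bot\}$ is the observation returned at time $t$. It has \emph{period $L$} if $(\pi_t,\phi_t)$ depends only on the phase $t\bmod L$. We compare the suprema of $J$ over three classes of $K$-state controllers:
\begin{itemize}[noitemsep,topsep=2pt]
\item $\Jper_K$: deterministic periodic controllers of any period;
\item $\Jnw_K$: deterministic periodic controllers that never wait;
\item $\Jstat_K$: stationary controllers, which may wait and may randomize $\pi$ and $\phi$.
\end{itemize}

\begin{lemma}\label{lem:reduce}
No randomized time-varying $K$-state controller earns more than $\Jper_K$, or more than $\Jnw_K$ if it never waits. Moreover, $\Jstat_K\le\Jnw_K\le\Jper_K$.
\end{lemma}
The proof is in App.~\ref{app:reduce}.

\subsection{Establishing the optimality of periodic policies}

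We begin in the setting of \cite{SGM24}, where the update $\phi_t=\phi$ is time-invariant and specified in advance. The agent states in this subsection are unchanged by waiting. Fix a horizon $H\ge1$, and let $J_\phi$ be the best performance of a deterministic policy with agent state $\phi$ and period $1+q+\dots+q^H$.

\begin{theorem}\label{thm:opt}
The following hold in every self-paced POMDP with horizon $H$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item \textup{(Running sum.)} If $K=(q-1)H+1$, $z_0=0$ and $\phi(z,y,a)=z+y\bmod K$, then $J_\phi=J^\star$.
\item \textup{(Last observation.)} If the agent state consists of the number of moves made, capped at $H$, and the last non-blank observation, then $J_\phi=J^\star$.
\item \textup{(Frame stacking.)} If the agent state consists of the last $m\ge1$ non-blank observations, and $P(y\mid s,a)\le\lambda$ for all $(s,a,y)$, then $J_\phi\ge J^\star-\binom H2\lambda^{m-1}$.
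\item \textup{(Random agent state.)} If the values $\phi(z,y,a)$, for $y\in\SET Y$ and $a\in\SET A$, are independent and uniform on a set of $K$ states, then $\EXP[J_\phi]\ge\bigl(1-\frac{qH(qH+1)}{2K}\bigr)J^\star$.
\end{enumerate}
\end{theorem}
The proof is in App.~\ref{app:opt}. Two points are worth noting.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item None of these agent states needs to be an approximate information state. In particular, part (c) does not use filter stability, and the optimal move may depend on observations that left the window long ago.
\item In the usual episodic model, a policy that depends on the step index and the current observation is called memoryless. Part (b) says that this information is enough for optimal control once the agent has a clock and may wait.
\end{itemize}

\subsection{Characterizing the optimality gap of \texorpdfstring{$K$}{K} agent states}

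Let $U_1,U_2,\dots$ be independent and uniform on $\{0,\dots,q-1\}$, and put
\[
   p(n,K)=\PR(U_1+\dots+U_n\le K-1).
\]
Let $\Delta^{\mathrm{per}}_K$ and $\Delta^{\mathrm{nw}}_K$ be the suprema of $J^\star-\Jper_K$ and $J^\star-\Jnw_K$ over all self-paced POMDPs with $q$ observations. Our main result computes both.

\begin{theorem}\label{thm:gap}
In every self-paced POMDP and for every plan $d$,
\begin{equation}\label{eq:instance}
   \Jper_K\ \ge\ \sum_{n\ge0}c_n\,p(n,K)\,\EXP^d[R^{(n)}].
\end{equation}
For all $q\ge2$, $K\ge1$ and all weights $(c_n)$,
\begin{equation}\label{eq:gap}
   \Delta^{\mathrm{per}}_K=\sum_{n\ge0}c_n\bigl(1-p(n,K)\bigr),
   \qquad
   \Delta^{\mathrm{nw}}_K=\sum_{n\ge0}c_n\Bigl(1-\frac K{q^n}\Bigr)^{+}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rates}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item For a terminal reward, $\Delta^{\mathrm{per}}_K=0$ if and only if $K\ge(q-1)H+1$, and $\Delta^{\mathrm{nw}}_K=0$ if and only if $K\ge q^H$. If $H\to\infty$ and $K/H\to\kappa$, then $\Delta^{\mathrm{per}}_K$ tends to $1$ when $\kappa<(q-1)/2$ and to $0$ when $\kappa>(q-1)/2$.
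\item For discounted tasks, let $\eta>1$ solve $\beta(1+\eta+\dots+\eta^{q-1})=q$. Then
\[
   \eta^{-(K+q-2)}\le\Delta^{\mathrm{per}}_K\le\eta^{-K},
   \qquad
   \Delta^{\mathrm{nw}}_K=\Theta\bigl(K^{-\log_q(1/\beta)}\bigr).
\]
In particular, $\Delta^{\mathrm{per}}_K=\bigl(\beta/(2-\beta)\bigr)^K$ when $q=2$.
\end{enumerate}
\end{corollary}
Both are proved in App.~\ref{app:gap}. They have the following consequences.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The running sum has the least possible number of values. Fewer do not suffice even if the update is time-varying, randomized, and tailored to the model.
\item By Lemma~\ref{lem:reduce}, stationary controllers have worst-case gap at least $\Delta^{\mathrm{nw}}_K$. So the saving needs both the clock and the ability to wait.
\item The period in Theorem~\ref{thm:opt} is less than $2q^H$, which is optimal up to a factor $2K$. Indeed, Lemma~\ref{lem:naming} gives a task with $J^\star=1$ in which a controller of period $L$ earns at most $KL/q^H$.
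\end{itemize}

The POMDPs used for the lower bounds in \eqref{eq:gap} have many states and moves. The separation between the two rates does not depend on this.

\begin{theorem}\label{thm:fixed}
There is a self-paced POMDP with 13 states, 2 moves and 3 observations in which, for every fixed discount $\beta\in(0,1)$, as $K\to\infty$,
\[
   J^\star-\Jper_K=e^{-\Theta(K)}
   \qquad\text{and}\qquad
   J^\star-\Jstat_K\ \ge\ J^\star-\Jnw_K=K^{-\Theta(1)}.
\]
\end{theorem}
The proof is in App.~\ref{app:fixed}.

\textbf{Long-run average reward.}
Let $v_n(\xi)$ be the largest expected total reward of $n$ moves from the initial law $\xi$. We say that a POMDP has \emph{gain $g$ and bias at most $D$} if $|v_n(\xi)-ng|\le D$ for all $n$ and $\xi$. Define $\bar J^{\mathrm{per}}_K$ and $\bar J^{\mathrm{nw}}_K$ as before, but for the criterion $\liminf_n\frac1n\sum_{j<n}\EXP[R^{(j)}]$.

\begin{theorem}\label{thm:avg}
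Let $K\ge2$. Every self-paced POMDP with gain $g$ and bias at most $D$ satisfies
\[
   g-\bar J^{\mathrm{per}}_K\le\frac{D(q-1)}{K-1}.
\]
Among those with bias at most $1$, there is one with $g-\bar J^{\mathrm{per}}_K\ge\frac{q-1}{8(K+q-1)}$, and one with $g-\bar J^{\mathrm{nw}}_K\ge\frac1{4(\log_q(2K)+2)}$.
\end{theorem}
The proof is in App.~\ref{app:avg}. For unit bias, a small gap $\varepsilon$ thus costs $\Theta(q/\varepsilon)$ agent states with waiting and $q^{\Omega(1/\varepsilon)}$ without it.

\subsection{Learning an optimal policy with PASQL}\label{sec:pasql}

Fix a horizon $H$ and use the agent state of Theorem~\ref{thm:opt}(b). Write $\SET A=\{1,\dots,A\}$. A \emph{history} of length $n\le H$ is a sequence $h=(a_0,y_1,\dots,a_{n-1},y_n)$ of moves and non-blank observations. Its agent state is $\sigma(h)=(n,y_n)$, with $\sigma(\emptyset)=(0,\bot)$.

\textbf{The behavior policy.}
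We define a list $\Lambda(h)$ of \emph{slots} recursively. For $a=1,\dots,A$ in turn, it contains the slot $(h,a)$, followed, if $h$ has length less than $H$, by the lists $\Lambda(h,a,q-1),\dots,\Lambda(h,a,0)$. Let $L=A\sum_{n=0}^H(qA)^n$ be the length of $\Lambda(\emptyset)$, and identify its slots with the phases $0,\dots,L-1$. At phase $(h,a)$, the behavior policy $\mu^\circ$ acts as follows:
\begin{itemize}[noitemsep,topsep=2pt]
\item in agent state $\sigma(h)$, it makes move $a$ with probability $1/(A-a+1)$ and otherwise waits;
\item in every other agent state, it waits.
\end{itemize}
This policy depends only on $A$, $q$ and $H$.

\textbf{The algorithm.}
An independent episode starts at every multiple of $L$. It ends after move $H$, and the learner then idles until the next episode. We use the PASQL update of \cite{SGM24} with a parameter $\gamma\in(0,1]$, starting from $Q\equiv0$. On the $k$-th occurrence of action $a$ in agent state $z$ at phase $\ell$,
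\begin{equation}\tag{PASQL}\label{eq:pasql}
   Q^\ell(z,a)\leftarrow Q^\ell(z,a)+\alpha_k\Bigl[R+\gamma\max_{a'}Q^{\ell+1}(z',a')-Q^\ell(z,a)\Bigr].
\end{equation}
Here $z'$ is the next agent state and phases are taken modulo $L$. The reward $R$ is $c_nR^{(n)}$ for move $n$ and zero for a wait. The maximum is over all of $\SET A\cup\{\WAIT\}$, and it is replaced by zero when the episode ends. The step sizes $\alpha_k\in(0,1]$ are deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

\begin{theorem}\label{thm:pasql}
In every self-paced POMDP with horizon $H$, the iterates of \eqref{eq:pasql} under $\mu^\circ$ converge almost surely. Almost surely, after finitely many episodes, every deterministic greedy policy satisfies $J\ge\gamma^{L-1}J^\star$. If $\gamma=1$, or if $\gamma$ is close enough to $1$ for the given task, then every such policy satisfies $J=J^\star$.
\end{theorem}

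The policy $\mu^\circ$ never tries most triples $(\ell,z,a)$. In contrast, the analysis in \cite[Assumption~2 and Theorem~1]{SGM24} takes $\gamma<1$ and requires \emph{full support}, meaning that every triple has positive long-run frequency. It describes the limit by the equations
\begin{equation}\label{eq:limit}
   Q^\ell(z,a)=r^\ell_\mu(z,a)+\gamma\sum_{z'}P^\ell_\mu(z'\mid z,a)\max_{a'}Q^{\ell+1}(z',a')
   \quad\text{for all }(\ell,z,a).
\end{equation}
Here $r^\ell_\mu$ and $P^\ell_\mu$ are the long-run mean reward and the long-run law of the next agent state at $(\ell,z,a)$. The next result shows that full support can destroy the entire saving.

In the \emph{recall task}, each of the first $H$ moves earns nothing and reveals an independent uniform symbol. Move $H$ earns $1$ if it names the string of these symbols, and $0$ otherwise. We take $c_H=1$, so $J^\star=1$.

\begin{proposition}\label{prop:support}
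In the recall task, take any time-invariant agent state with $K$ values that is unchanged by waiting and determines the number of moves made. For every $\gamma<1$, every period, and every full-support behavior policy, the solution of \eqref{eq:limit} has a greedy policy with $J\le K/q^H$. Any deterministic greedy policy that breaks ties in favor of moving has this property.
\end{proposition}
Both results are proved in App.~\ref{app:pasql}. Under full support, the learned model credits a move made out of turn with the value of whichever history is being served at that phase. It therefore sees no reason to wait.

\subsection{The memory needed for a given policy}

Many plans have a description much smaller than their tree. A \emph{policy graph} is a finite directed acyclic graph in which every node is reachable from a root. Each node $v$ carries a move $d(v)$, and each non-terminal node has a successor $v\cdot y$ for every $y\in\SET Y$. A deterministic controller \emph{executes} the graph in $T$ steps if, for every observation sequence, its first moves are those along the corresponding path from the root to a terminal node, and they are all made before time $T$.

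A \emph{pebbling} with $K$ pebbles and $T$ rounds is a sequence of sets $\SET P_0=\emptyset,\SET P_1,\dots,\SET P_T$, each with at most $K$ nodes, such that $\SET P_T$ contains the root and every node of $\SET P_i\setminus\SET P_{i-1}$ has all its successors in $\SET P_{i-1}$. This is the parallel version of the black pebble game. It models backward induction on the graph with $K$ registers.

\begin{theorem}\label{thm:pebble}
If a policy graph has a pebbling with $K$ pebbles and $T$ rounds, then a $K$-state controller of period $T$ executes it in $T$ steps. Conversely, if the moves $d(v)$ are distinct and some $K$-state controller executes the graph in $T$ steps, then such a pebbling exists.

Consequently, for $q=2$, every policy graph with at most $M$ nodes can be executed with $O(M/\log M)$ agent states, and this order is necessary for infinitely many $M$.
\end{theorem}
The proof is in App.~\ref{app:pebble}. The last statement uses the classical bounds of \cite{HPV77,PTC77}.

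\section{Illustrative examples}

\textbf{The schedule for two binary observations.}
For $q=H=2$, the policy of Theorem~\ref{thm:opt}(a) has three agent states and period seven. At each phase one agent state moves and the others wait.
\[
\begin{tabular}{@{}lccccccc@{}}
\toprule
phase & 0&1&2&3&4&5&6\\
\midrule
agent state that moves & 0&1&2&1&0&1&0\\
move & $d(\emptyset)$&$d(1)$&$d(11)$&$d(10)$&$d(0)$&$d(01)$&$d(00)$\\
\bottomrule
\end{tabular}
\]
The histories $10$ and $01$ have the same agent state. They are never confused, because the first is served at phase 3 and the second does not arise until after phase 4.

\textbf{The size of the saving.}
Let $q=2$ and $\beta=0.9$. The worst-case gap with waiting is $(9/11)^K$, which is below $0.01$ for $K=23$. Without waiting, \eqref{eq:gap} gives the gap $(9/11)\,0.9^k$ for $K=2^k$. The same guarantee then needs more than $2^{41}$ agent states.

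\section{Related work}

\textbf{Non-stationary agent-state policies.}
The closest work is \cite{SGM24}, from which we take both PASQL and the idea of storing a cue in the phase. The survey \cite{SM24} gives a dynamic program for the best non-stationary agent-state policy and shows that randomization does not improve it. See also \cite{Bov26} for time-dependent controllers. The first part of Lemma~\ref{lem:reduce} is a version of this known fact. Recent experiments \cite{Rev26,ZA26} examine whether apparent uses of memory are really uses of a clock.

\textbf{Limits of finite memory.}
Kutay, Eryilmaz, and Shroff \cite{KES26} bound the loss of time-varying controllers from below through the information that the memory holds at each fixed time. Our converse without waiting is a simple argument of that kind. With waiting, the time of a move is itself informative, and a tight converse has to account for all times together.

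\textbf{Q-learning with an agent state.}
The guarantees of \cite{KY23,SGM24} relative to $J^\star$ depend on filter stability or on the prediction errors of the agent state. The algorithm of \cite{EVM26} learns an optimal reactive policy under a structural condition on the environment. Theorem~\ref{thm:pasql} reaches the history-dependent optimum, and its assumption is free waiting.

\textbf{Clocks and timing.}
Time-varying finite memory is known to be stronger than time-invariant memory for hypothesis testing \cite{Cov69,HC70}. Encoding information in delays is an established technique in distributed computing and communication \cite{FL87,AV96,IW10}. The replacement of ``what is my history?'' by ``is it my turn?'' in Theorem~\ref{thm:opt}(c,d) is analogous to identification coding \cite{AD89}.

\textbf{Automata with advice.}
A clocked controller that may wait is closely related to a one-way automaton with an advice tape \cite{KSY14,Dur20}. That literature studies the languages recognized with a constant number of states. It shows that superpolynomial advice does not help deterministic automata \cite{Dur20}, which parallels the polynomial growth of $q^np(n,K)$ for fixed $K$. Our concern is the exact dependence of the control value on $K$.

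\textbf{Registers and pebbling.}
Depth-first evaluation of a tree with few registers is classical \cite{PH70,SU70}. For $q=2$, the count in Lemma~\ref{lem:count} is the binomial sum familiar from decision trees of bounded rank \cite{EH89}. The bounds on pebbling are due to \cite{HPV77,PTC77}, and time--space trade-offs are developed in \cite{LT82}. Our contribution is to show that these combinatorial quantities determine the value of periodic control.

\section{Discussion}

\textbf{What is saved.}
As in \cite{SGM24}, the clock is not counted as part of the agent state. The saving is in memory that depends on the observations. The clock and the policy table do not depend on them and can be shared by any number of agents, but the table is exponentially large. We make no claim of computational or statistical efficiency.

\textbf{The cost of waiting.}
If waiting is discounted by a factor $\gamma$ per step, the policies of Theorem~\ref{thm:opt}(a,b) keep at least a fraction $\gamma^{L-1}$ of $J^\star$, where $L$ is their period. The full benefit thus requires waiting to be very cheap. This cannot be avoided: in the task of Lemma~\ref{lem:naming}, the probability of finishing correctly within $T$ steps is at most $KT/q^H$.

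\textbf{Observations during a wait.}
In the T-maze, standing still repeats the last observation. Our constructions ignore what is observed during a wait, so they apply unchanged. A $K$-state controller that sees the repeated observation can be simulated with $qK$ states in our model. Hence the lower bounds on the gap hold there with $qK$ in place of $K$.

\textbf{Open questions.}
The lower bounds of Theorem~\ref{thm:avg} use POMDPs that depend on $K$. We do not know whether a separation like that of Theorem~\ref{thm:fixed} holds for the average reward in a fixed POMDP whose filter forgets gradually and never resets. It would also be useful to learn a short schedule when the optimal policy graph is small but unknown.

\appendix

\section{Lemma~\ref{lem:reduce}: Comparison of controller classes}\label{app:reduce}

Given a randomized time-varying controller, sample in advance and independently an action for each $(t,z)$ and a next state for each $(t,z,y,a)$. Each sample is used at most once, so the law of the trajectory is unchanged. The performance is therefore an average of performances of deterministic time-varying controllers.

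Given a deterministic controller, repeat its first $L$ rules periodically. Rewards are non-negative, so the result earns at least what the original earns in its first $L$ steps. Letting $L\to\infty$ proves the first claim by monotone convergence. Neither step introduces waiting.

Now take a stationary controller in state $z$. Let $a$ be its next move, and let $z^+$ be the state in which it makes that move. If it waits forever, choose $(a,z^+)$ arbitrarily, which can only increase the reward. Since waits return $\bot$, the law of $(a,z^+)$ depends only on $z$. A randomized controller can reproduce the sequence of moves without waiting. It draws $a$ given $z$, observes $y$, draws $z^+$ given $(z,a)$, and applies the original update to $(z^+,y,a)$. Hence $\Jstat_K\le\Jnw_K$. The last inequality holds by inclusion. \qed

\section{Theorem~\ref{thm:opt}: Optimality of periodic policies}\label{app:opt}

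\subsection{Step 1: The depth-first schedule}

Let $\SET Y^{\le H}$ be the set of strings of length at most $H$. Order it so that $u$ precedes $v$ if $u$ is a proper prefix of $v$, or if $u$ has the larger symbol at the first position where they differ. Let $t(u)\in\{0,\dots,L-1\}$ be the rank of $u$, where $L=|\SET Y^{\le H}|$. Define
\[
   \SET B(u)=\{u_1\cdots u_{j-1}y:\ 1\le j\le|u|,\ y<u_j\}.
\]
These are the strings on the stack when $u$ is visited.

Fix a plan $d$ and a labelling $\sigma\colon\SET Y^{\le H}\to\SET Z$. Call $u$ \emph{clean} if $\sigma(v)\notin\sigma(\SET B(v))$ for every prefix $v$ of $u$, including $u$ itself. Define a controller of period $L$ as follows.
\begin{itemize}[noitemsep,topsep=2pt]
\item It starts in $\sigma(\emptyset)$, and waiting does not change its state.
\item At phase $t(u)$ it makes move $d(u)$ if $u$ is clean and its state is $\sigma(u)$. Otherwise it waits.
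\item If it moves at phase $t(u)$ with $|u|<H$ and observes $y$, its next state is $\sigma(uy)$.
\end{itemize}
All other updates are arbitrary.

\begin{lemma}\label{lem:schedule}
For every $n\le H$, this controller satisfies
\[
   \EXP[R^{(n)}]\ge\EXP^d\bigl[R^{(n)}\IND\{Y_1\cdots Y_n\text{ is clean}\}\bigr].
\]
\end{lemma}
\begin{proof}
We show by induction on $|u|$ that, if $u$ is clean and the observations spell $u$, then move $|u|$ is $d(u)$ and is made at time $t(u)$. This is clear for $u=\emptyset$.

Let $u=vy$ be clean. Then $v$ is clean, so the controller is in state $\sigma(u)$ at time $t(v)+1$. Every string $x$ with $t(v)<t(x)<t(u)$ begins with $vy'$ for some $y'>y$, and so $u\in\SET B(x)$. If $x$ is clean, then $\sigma(x)\ne\sigma(u)$. If it is not, no state moves at phase $t(x)$. In both cases the controller waits at time $t(x)$. It therefore reaches time $t(u)$ in state $\sigma(u)$ and plays $d(u)$.

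Thus the controller follows $d$ along every clean string. On all other strings its rewards are non-negative.
\end{proof}

\subsection{Step 2: The four agent states}

Let $d$ be an optimal plan. Given $\phi$, put $\sigma(\emptyset)=z_0$ and $\sigma(uy)=\phi(\sigma(u),y,d(u))$. The controller above can then use $\phi$ as its update. It remains to see which strings are clean.

\textbf{(a)} On $\SET Y^{\le H}$ the label is the sum of the symbols, without wrap-around. If $x=v_1\cdots v_{j-1}y\in\SET B(v)$, then
\begin{equation}\label{eq:sum}
   x_1+\dots+x_j<v_1+\dots+v_j\le v_1+\dots+v_{|v|}.
\end{equation}
So every string is clean.

\textbf{(b)} A string in $\SET B(v)$ is either shorter than $v$, or has the same length and a different last symbol. Again every string is clean.

\textbf{(c)} The label of a string is its suffix of length $m$, or the whole string if it is shorter. Suppose that $v=Y_1\cdots Y_n$ has the same label as some $x\in\SET B(v)$ of length $j$. Then $j\ne n$, since otherwise the last symbols differ. Also $j\ge m$, since otherwise the labels have different lengths. Hence $m\le j<n$, and $Y_{n-i}=Y_{j-i}$ for $i=1,\dots,m-1$.

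Each of these equalities prescribes one observation in terms of an earlier one. For a given pair $(j,n)$, they therefore hold with probability at most $\lambda^{m-1}$. By a union bound, $Y_1\cdots Y_H$ and all its prefixes are clean with probability at least $1-\binom H2\lambda^{m-1}$ under $d$. The claim follows because $\sum_nc_nR^{(n)}\le1$.

\textbf{(d)} Fix $u\in\SET Y^{\le H}$. Starting from the root, reveal one at a time, in order of increasing length, the labels of the $q$ children of every proper prefix of $u$. There are at most $qH$ such children. As long as all labels seen so far are distinct, the next one is an entry of $\phi$ that has not been read, so it is uniform. A repetition thus occurs with probability at most $\sum_{i=1}^{qH}i/K$. If there is none, then $u$ is clean. The plan $d$ does not depend on $\phi$, so averaging Lemma~\ref{lem:schedule} over $\phi$ gives the claim. \qed

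\section{Theorem~\ref{thm:gap}: The exact optimality gap}\label{app:gap}

\subsection{Step 1: Achievability}

Fix a plan $d$ and an integer $H$. Draw $\theta_1,\dots,\theta_H$ independently and uniformly from $\SET Y$. Recode each string $u$ as $\tilde u$, where $\tilde u_j=u_j+\theta_j\bmod q$. For every fixed $u$, the string $\tilde u$ is uniform on $\SET Y^{|u|}$.

For each value of $\theta$, apply the construction of App.~\ref{app:opt} to the recoded strings, with plan $\tilde u\mapsto d(u)$ and labels $\sum_j\tilde u_j\bmod K$. The phase determines the length of the string being served, so a periodic update can apply the correct shift to each observation. By \eqref{eq:sum}, every recoded string with sum at most $K-1$ is clean. For a fixed $u$ of length $n$, this happens with probability $p(n,K)$ over $\theta$. By Lemma~\ref{lem:schedule}, the performance averaged over $\theta$ is at least
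\[
   \sum_{n\le H}c_n\,p(n,K)\,\EXP^d[R^{(n)}].
\]
Some value of $\theta$ does at least as well as the average. Letting $H\to\infty$ proves \eqref{eq:instance}. Since $\EXP^d[R^{(n)}]\le1$, it follows that $\Delta^{\mathrm{per}}_K\le\sum_nc_n(1-p(n,K))$.

For controllers that never wait, choose sets $\SET T_n\subseteq\SET Y^n$ of size $\min(K,q^n)$ such that every string in $\SET T_n$ extends one in $\SET T_{n-1}$. At time $n\le H$, the controller stores the index of $\tilde u$ in $\SET T_n$ and plays $d(u)$. Its update is arbitrary if the recoded string leaves these sets. A fixed $u$ of length $n$ is followed with probability $\min(1,K/q^n)$ over $\theta$. The same averaging gives the upper bound on $\Delta^{\mathrm{nw}}_K$.

\subsection{Step 2: A counting lemma}

Let $N(n,K)=q^np(n,K)$ be the number of strings in $\SET Y^n$ with sum at most $K-1$. It is zero for $K\le0$. Splitting on the first symbol gives
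\begin{equation}\label{eq:rec}
   N(n,K)=\sum_{i=0}^{q-1}N(n-1,K-i).
\end{equation}

\begin{lemma}\label{lem:count}
Consider a finite rooted tree in which each node has at most $q$ children. Suppose that each node carries a non-empty finite interval of integers, and that the interval of a child begins immediately after that of its parent ends. If no integer lies in the intervals of more than $K$ nodes, then there are at most $N(n,K)$ nodes at depth $n$.
\end{lemma}
\begin{proof}
We use induction on $n$. The hypothesis forces $K\ge1$, so the case $n=0$ holds. Let $\SET T_1,\dots,\SET T_k$, with $k\le q$, be the subtrees of the children of the root. The union of the intervals in $\SET T_j$ is an interval $[a,b_j]$, and $a$ is the same for all $j$. Number the subtrees so that $b_1\ge\dots\ge b_k$.

Every integer in $[a,b_j]$ lies in an interval of each of $\SET T_1,\dots,\SET T_{j-1}$. It therefore lies in at most $K-j+1$ intervals of $\SET T_j$. By induction, $\SET T_j$ has at most $N(n-1,K-j+1)$ nodes at its own depth $n-1$. Summing over $j$ and using \eqref{eq:rec} completes the proof.
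\end{proof}

\subsection{Step 3: The converse}

The \emph{naming task} of depth $H$ has states $\SET Y^{\le H}\cup\{\dagger\}$ and moves $\SET Y^{\le H}$, and it starts in state $\emptyset$. Every move produces an independent uniform observation $y$. In state $u$, the move $u$ earns $1$ and leads to $uy$, or to $\dagger$ if $|u|=H$. Every other move earns $0$ and leads to $\dagger$, which is absorbing and gives no reward. The plan $d(u)=u$ shows that $J^\star=\sum_{n\le H}c_n$.

\begin{lemma}\label{lem:naming}
In the naming task, every deterministic $K$-state controller, periodic or not, satisfies $\EXP[R^{(n)}]\le p(n,K)$ for $n\le H$. If it never waits, then $\EXP[R^{(n)}]\le K/q^n$. If it has period $L$, then $\EXP[R^{(n)}]\le KL/q^n$. The probability that move $n$ earns $1$ and is made before time $T$ is at most $KT/q^n$.
\end{lemma}
\begin{proof}
Let $\SET T$ be the set of strings $u$ such that, on observing $u$, the controller names all prefixes of $u$ in order, including $u$ itself. This set is closed under prefixes, and $\EXP[R^{(n)}]=|\SET T\cap\SET Y^n|/q^n$. We may assume that it is non-empty.

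For $u\in\SET T$, let $\tau(u)$ be the time at which $u$ is named. Put $I(\emptyset)=[0,\tau(\emptyset)]$, and $I(vy)=[\tau(v)+1,\tau(vy)]$ for $vy\in\SET T$. If $t\in I(u)$, then a controller that has observed $u$ is at time $t$ in a state from which its next move is $u$. Since waits return $\bot$, the next move is a function of the time and the agent state. Hence each $t$ lies in at most $K$ of the intervals, and Lemma~\ref{lem:count} gives $|\SET T\cap\SET Y^n|\le N(n,K)$.

If the controller never waits, then $I(u)=\{|u|\}$, so $|\SET T\cap\SET Y^n|\le K$. A controller of period $L$ has at most $KL$ different moves in its decision rules. Finally, the first $T$ decision rules of any controller contain at most $KT$ different moves.
\end{proof}

By Lemma~\ref{lem:naming}, each gap in \eqref{eq:gap} is at least the corresponding sum restricted to $n\le H$. Letting $H\to\infty$ completes the proof of Theorem~\ref{thm:gap}. \qed

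\subsection{Proof of Corollary~\ref{cor:rates}}

Write $\Sigma_n=U_1+\dots+U_n$. Part (a) holds because the largest value of $\Sigma_H$ is $(q-1)H$, and $\Sigma_H/H\to(q-1)/2$ in probability.

For part (b), let $\tau=\min\{n:\Sigma_n\ge K\}$, which is almost surely finite. Then
\[
   \Delta^{\mathrm{per}}_K=\sum_n(1-\beta)\beta^n\,\PR(\tau\le n)=\EXP[\beta^\tau].
\]
By the choice of $\eta$, the process $\beta^n\eta^{\Sigma_n}$ is a martingale, and it is bounded up to time $\tau$. Hence $\EXP[\beta^\tau\eta^{\Sigma_\tau}]=1$. The two bounds follow from $K\le\Sigma_\tau\le K+q-2$. For $q=2$ they coincide, and $\eta=(2-\beta)/\beta$.

Finally, let $k=\lfloor\log_qK\rfloor$. The factor $(1-K/q^n)^+$ vanishes for $n\le k$ and is at least $1/2$ for $n\ge k+2$. So $\beta^{k+2}/2\le\Delta^{\mathrm{nw}}_K\le\beta^{k+1}$. \qed

\section{Theorem~\ref{thm:fixed}: Separation in a fixed POMDP}\label{app:fixed}

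\textbf{The model.}
The states are the triples $(i,x_1,x_2)\in\{1,2,3\}\times\{0,1\}^2$ and an absorbing state $\dagger$ with no reward. The initial state is $(1,0,0)$ and the moves are $\{1,2\}$. Every move produces an independent uniform observation $y\in\{0,1,2\}$.

In stage $i\in\{1,2\}$, both moves earn nothing and have the same effect. If $y=2$, the stage increases by one. Otherwise $x_i$ is replaced by $y$ with probability $1/2$. In stage 3, move $a$ earns $x_a$ and leads to $\dagger$.

Suppose the observations are $u2v2$, where $u$ and $v$ are binary strings. The conditional means of $x_1$ and $x_2$ are then $b(u)$ and $b(v)$, where $b(\emptyset)=0$ and $b(uy)=(b(u)+y)/2$. The optimal plan selects the larger of the two. The gap of any controller is thus a sum of non-negative terms, one for each string $u2v2$. Note that $b$ maps $\{0,1\}^n$ bijectively onto $\{k2^{-n}:0\le k<2^n\}$.

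The upper bounds on the gaps follow from Corollary~\ref{cor:rates}(b). We prove the lower bounds.

\textbf{Step 1: Merging two strings is costly.}
Fix a deterministic controller. An \emph{event} is a pair $(t,z)$ with $\pi_t(z)\ne\WAIT$. For a string $x$, let $e(x)$ be the event at which the controller moves after observing $x$, if it ever does. Put
\[
   \varepsilon_n=(1-\beta)(\beta/3)^{2n+3}\,2^{-n-1}.
\]
We claim that the gap is at least $\varepsilon_n$ unless the events $e(u2)$, $u\in\{0,1\}^n$, all exist and are distinct.

Given $u$, choose $v\in\{0,1\}^{n+1}$ with $b(v)=b(u)+2^{-n-1}$. If $e(u2)$ does not exist, the controller loses at least $b(v)\ge2^{-n-1}$ on $u2v2$. Suppose instead that $e(u2)=e(u'2)$ with $b(u)<b(u')$. Then the controller gives the same answer, or none, on $u2v2$ and $u'2v2$. Since $b(u')-b(v)\ge2^{-n-1}$, it loses at least $2^{-n-1}$ on one of them. Each of these strings has probability $3^{-2n-3}$, and its reward has weight $c_{2n+3}$. This proves the claim.

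\textbf{Step 2: Counting events without waiting.}
If the controller never waits, all the events $e(u2)$ have $t=n+1$. So there are at most $K$ of them. Taking $n=\lfloor\log_2K\rfloor+1$ gives $J^\star-\Jnw_K\ge\varepsilon_n\ge K^{-O(1)}$.

\textbf{Step 3: Counting events with waiting.}
We may assume that $e(\emptyset)$ exists. Join each event to the at most three events that can come next. Take a shortest-path tree, rooted at $e(\emptyset)$, on the events at distance at most $n+1$. Give the root the interval from $0$ to its time. Give any other event $(t,z)$ the interval $[t'+1,t]$, where $t'$ is the time of its parent.

At each time in the interval of an event, some agent state has that event as its next one. Each pair of a time and an agent state has at most one next event. So no time lies in more than $K$ intervals. By Lemma~\ref{lem:count}, the number of events in the tree is at most
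\[
   \sum_{j=0}^{n+1}N(j,K)\le\sum_{j=0}^{n+1}\binom{j+K-1}{K-1}=\binom{n+1+K}{K}.
\]
For $n=6K$, this is at most $(8e)^K<2^n$. Step 1 now gives $J^\star-\Jper_K\ge\varepsilon_{6K}\ge e^{-O(K)}$. The comparison with $\Jstat_K$ is Lemma~\ref{lem:reduce}. \qed

\section{Theorem~\ref{thm:avg}: Long-run average reward}\label{app:avg}

\textbf{Upper bound.}
Let $H=\lfloor(K-2)/(q-1)\rfloor$, so that $H+1\ge(K-1)/(q-1)$. By App.~\ref{app:opt}, any plan on $\SET Y^{\le H}$ can be executed in a block of fixed duration with at most $K-1$ agent states. After move $H$ of the block, we send the controller to the remaining state, where it waits. At the last step of the block, we send every state to $0$. Any finite sequence of plans can therefore be executed in consecutive blocks and repeated periodically, with exactly $H+1$ moves per block.

Let $f(s,d)$ be the expected total reward of these $H+1$ moves from state $s$ under plan $d$, and put $F=(H+1)g-D$. By assumption, $\max_d\sum_s\xi(s)f(s,d)\ge F$ for every law $\xi$. By the minimax theorem, there is a distribution $\nu$ over plans with $\EXP_{d\sim\nu}f(s,d)\ge F$ for every $s$.

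Draw $d_1,d_2,\dots$ independently from $\nu$. Let $X^s_j$ be the expected reward of block $j$, given these plans and the initial state $s$. The law of the state at the start of block $j$ depends only on $s$ and $d_1,\dots,d_{j-1}$. Hence $\EXP[X^s_j\mid d_1,\dots,d_{j-1}]\ge F$. By the strong law for bounded martingale differences, almost surely $\liminf_k\frac1k\sum_{j\le k}X^s_j\ge F$ for all $s$.

Since $\SET S$ is finite, for each $\varepsilon>0$ there is a finite deterministic sequence of plans whose average reward per block is at least $F-\varepsilon$ from every initial state. Repeating it gives an average reward per move of at least $(F-\varepsilon)/(H+1)$. So $g-\bar J^{\mathrm{per}}_K\le D/(H+1)$.

\textbf{Lower bounds.}
Take the naming task of depth $H$, redirect every transition into $\dagger$ to $\emptyset$, and add one move that is always wrong. After playing this move once, a history-dependent policy knows the state and makes no further mistake. Thus $n-1\le v_n(\xi)\le n$, so the gain is $1$ and the bias is at most $1$.

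Choose $H=\lceil2K/(q-1)\rceil$ for controllers that may wait. The sum $\Sigma_H$ is symmetric about a point that is at least $K$, so $p(H,K)\le1/2$. Choose $H=\lceil\log_q(2K)\rceil$ for controllers that never wait, so that $K/q^H\le1/2$.

Divide the trajectory into rounds, with a new round starting whenever a move leads to $\emptyset$. A round has at most $H+1$ moves. Conditionally on the past, Lemma~\ref{lem:naming} shows that a round consists of $H+1$ correct moves with probability at most $1/2$.

Consider any $2(H+1)$ consecutive move numbers. Unless the controller stops moving, one of the first $H+1$ of them begins a round, and the first such round ends within the range. Hence, with probability at least $1/2$, some move in the range is wrong or is never made. The average reward is therefore at most $1-1/(4(H+1))$. Substituting the two values of $H$ gives the stated bounds. \qed

\section{Theorem~\ref{thm:pasql}: Convergence of PASQL to an optimal policy}\label{app:pasql}

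\subsection{Step 1: The phase and the agent state determine the history}

Suppose an episode acquires the history $h=(h^-,a^-,y)$ through a move at slot $(h^-,a^-)$. The slots strictly between that one and $(h,1)$ belong to histories that begin with $(h^-,a^-,y')$ for some $y'>y$. The slots strictly between $(h,a)$ and $(h,a+1)$ belong to proper extensions of $h$. Each of these histories is either longer than $h$ or has a different last observation. Its agent state therefore differs from $\sigma(h)$, and $\mu^\circ$ waits at all these slots. The statement about $(h,a)$ and $(h,a+1)$ also holds for $h=\emptyset$.

By induction, an episode with history $h$ moves only at a slot $(h,a)$, and it moves at $(h,A)$ at the latest. Each of the $A$ moves has positive probability. In particular, every episode ends within one period.

Suppose the episode has a non-empty history $h$ at phase $(h',a)$. By the above, $h'$ begins with $h$, or with $h$ altered in its last observation only. The length and the last observation of $h$ are recorded in $\sigma(h)$. The empty history is also identified by its agent state. So the phase and the agent state determine the history.

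\subsection{Step 2: Convergence}

Call a pair $(\ell,z)$ or a triple $(\ell,z,a)$ \emph{active} if it occurs during an episode with positive probability under $\mu^\circ$. Given an active triple, the law of the hidden state is the posterior of the history identified in Step 1. This is because $\mu^\circ$ uses only that history and independent randomness. Define $Q_\infty=0$ on inactive triples. On active triples, define by backward recursion on $\ell$
\[
   Q^\ell_\infty(z,a)=\EXP\bigl[R+\gamma V^{\ell+1}(z')\bigm|\ell,z,a\bigr],
   \qquad V^\ell(z)=\max_aQ^\ell_\infty(z,a),
\]
where $V^{\ell+1}$ is replaced by zero if the episode ends. Every active triple at phase $L-1$ ends the episode, so the recursion is well defined.

Inactive entries of $Q$ remain zero. For active entries, we prove convergence by backward induction on $\ell$. Episodes are independent and identically distributed, and a triple occurs at most once per episode. So each active triple occurs infinitely often, and its successive outcomes $(R,z')$ are independent and identically distributed.

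The target in its $k$-th update can thus be written as $W_k+e_k$. The $W_k$ are bounded, independent and identically distributed with mean $Q^\ell_\infty(z,a)$, and $e_k\to0$ almost surely by the induction hypothesis. The update is linear in the target. The part driven by $W_k$ converges almost surely to its mean, by the Robbins--Monro theorem. The part driven by $e_k$ tends to zero because $\sum_k\alpha_k=\infty$. Hence $Q\to Q_\infty$ almost surely.

The tables are finite. So after finitely many episodes, every action that is greedy for $Q$ is also greedy for $Q_\infty$.

\subsection{Step 3: Optimality of the greedy policies}

Let $\pi$ be greedy for $Q_\infty$. We claim that, from an active pair $(\ell,z)$ with its associated history, $\pi$ earns at least $V^\ell(z)$ in remaining reward discounted by $\gamma$ per time step. If $V^\ell(z)=0$, this holds because rewards are non-negative. Otherwise the greedy action is active. It then ends the episode or leads to an active pair with its associated history, and the claim follows by backward induction. Removing the discount can only increase the reward, so $\pi$ has $J\ge V^0(z_0)$.

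An optimal plan can be carried out with active triples only: at each history $h$, wait for the slot $(h,a)$ of the prescribed move $a$. All its moves are made by time $L-1$. Backward induction therefore gives $V^0(z_0)\ge\gamma^{L-1}J^\star$.

There are finitely many deterministic policies of period $L$. Hence, for $\gamma$ close enough to $1$, the inequality $J\ge\gamma^{L-1}J^\star$ forces $J=J^\star$. \qed

\subsection{Proof of Proposition~\ref{prop:support}}

Let $Q$ solve \eqref{eq:limit}, and put $V^\ell(z)=\max_aQ^\ell(z,a)$. Waiting earns nothing and preserves the agent state. So, for all $\ell$ and $z$,
\begin{equation}\label{eq:wait}
   V^\ell(z)\ge Q^\ell(z,\WAIT)=\gamma V^{\ell+1}(z).
\end{equation}
Fix an agent state $z$ in which fewer than $H$ moves have been made. Whatever the hidden state, a move earns nothing and reveals a uniform symbol. For every behavior policy, the value of the best move is therefore
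\[
   M^\ell=\max_{a\in\SET A}\ \frac\gamma q\sum_{y\in\SET Y}V^{\ell+1}(\phi(z,y,a)).
\]
By \eqref{eq:wait}, $M^\ell\ge\gamma M^{\ell+1}$. Hence
\[
   0\le V^\ell(z)-M^\ell=\bigl(\gamma V^{\ell+1}(z)-M^\ell\bigr)^+\le\gamma\bigl(V^{\ell+1}(z)-M^{\ell+1}\bigr).
\]
Iterating over one period and using $\gamma<1$ gives $V^\ell(z)=M^\ell$. So some move is greedy at every phase.

A greedy policy that prefers moving thus makes its first $H$ moves at times $0,\dots,H-1$. Its answer is then a function of $z_H$, and it is correct on at most $K$ of the $q^H$ strings. \qed

\section{Theorem~\ref{thm:pebble}: Controllers and pebblings}\label{app:pebble}

\textbf{From a pebbling to a controller.}
Reverse time by putting $\SET C_t=\SET P_{T-t}$, and choose injections $\iota_t\colon\SET C_t\to\SET Z$. The controller starts in $\iota_0(\text{root})$. Suppose it is in state $\iota_t(v)$ at time $t<T$. If $v\in\SET C_{t+1}$, it waits and goes to $\iota_{t+1}(v)$. Otherwise it plays $d(v)$. If $v$ is not terminal and $y$ is observed, it then goes to $\iota_{t+1}(v\cdot y)$, which is defined by the pebbling rule. Since $\SET C_T=\emptyset$, every path is completed before time $T$. Repeating these $T$ rules gives period $T$.

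\textbf{From a controller to a pebbling.}
Let $\SET C_t$ be the set of nodes $v$ such that, for some observation sequence, $v$ is the first node on the path whose move has not been made before time $t$. Then $\SET C_0=\{\text{root}\}$ and $\SET C_T=\emptyset$. The next move is a function of the time and the agent state, and the moves $d(v)$ are distinct. Hence $|\SET C_t|\le K$.

If $v\in\SET C_t\setminus\SET C_{t+1}$, then on the corresponding observation sequence the move $d(v)$ is made at time $t$. The next observation is arbitrary, so all successors of $v$ lie in $\SET C_{t+1}$. Thus $\SET P_i=\SET C_{T-i}$ is a pebbling.

\textbf{The bound $M/\log M$.}
In the classical pebble game, each step either removes a pebble or places one on a vertex whose inputs all carry pebbles. We use two results on acyclic graphs in which every vertex has at most two inputs.
\begin{itemize}[noitemsep,topsep=2pt]
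\item Any vertex of such a graph with $M$ vertices can be pebbled with $O(M/\log M)$ pebbles \cite{HPV77}.
\item For infinitely many $M$, there is such a graph with $M$ vertices in which some vertex requires $\Omega(M/\log M)$ pebbles \cite{PTC77}.
\end{itemize}
Regard the successors of a node as its inputs. A classical pebbling is a pebbling in our sense, which gives the upper bound.

Conversely, one of our rounds can be simulated in the classical game with at most $2K$ pebbles, by placing the new pebbles before removing the old ones. Take the hard vertex of \cite{PTC77} as the root, and keep only the vertices on which it depends. Give them distinct moves, and let both observations lead to the same successor when a vertex has only one input. The resulting policy graph has at most $M$ nodes and needs $\Omega(M/\log M)$ agent states. \qed

\end{document}
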